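# Short Proofs for the Robust Minimum Cost Flow Problem Under Consistent Flow Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimum cost flow problem under consistent flow constraints (RobMCF≡) asks for one integral flow per demand scenario such that all flows agree on a given arc set. Büsing, Koster and Schmitz show that it is strongly NP-hard on acyclic digraphs, already for two scenarios with a common source and a common sink. We prove this theorem by a direct reduction from 3-Dimensional Matching that is verified by a single count. The same count covers the uncapacitated problem.

We also revisit their polynomial case on series-parallel digraphs. An instance with four arcs shows that the algorithm proposed for it is not optimal. We prove that this case is nevertheless solved in polynomial time by one linear program.

## 1. Introduction

This paper concerns the RobMCF≡ problem of Büsing, Koster and Schmitz (2020), cited as BKS below. The problem models transport that has to be contracted before the demand is known. Contracted connections are *fixed arcs*, which carry the same flow in every scenario. The flow on the other arcs may adapt to the scenario, and the worst-case cost is minimized.

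Our main contribution is a simpler proof of the main theorem of BKS, the strong NP-completeness on acyclic digraphs with two scenarios, a unique source and a unique sink (their Theorems 1 and 2). We represent each triple of a 3-Dimensional Matching instance by one fixed arc. One scenario forces the chosen triples to differ in the first two coordinates, and the other forces them to differ in the third.

Our second contribution concerns the positive counterpart of this theorem, namely polynomial solvability on series-parallel (SP) digraphs with a unique source and a unique sink. Theorem 5 of BKS asserts that a particular greedy algorithm solves this case. That assertion is false, and we give a short proof of polynomial solvability with a different algorithm. We do not treat their results on SP digraphs with general balances. None of our proofs uses a result of BKS.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 proves the main theorem. Section 5, which is independent of Section 4, deals with SP digraphs. Section 6 concludes.

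## 2. Related Work

We first discuss hardness proofs for equal flow requirements and then flows in SP digraphs. Statement numbers of BKS refer to the arXiv version of August 2020, which we have not compared with the journal version.

Sahni (1974) proves that integral flow problems become NP-hard when prescribed arcs must carry equal flow. Meyers and Schulz (2009) obtain strong NP-hardness from Exact Cover by 3-Sets, a close relative of our starting problem. In these models, different arcs are coupled within one flow. Dohse (2019) studies integral flows in several graphs that must agree on shared edges; we have not examined the proofs of that thesis. In the theorem considered here, the two flows have the same digraph, source and sink, and only the demand varies.

BKS reduce from $(3,B2)$-Sat, in which each literal occurs exactly twice. They use two literal paths per variable, a vertex per clause, and a further sink for surplus flow. A second construction merges the sinks and adds two flow units to exclude unintended paths. Büsing, Koster and Schmitz (2024) extend this reduction to uncapacitated networks. These are the only earlier proofs known to us.

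We retain two of their ideas: a scenario of demand one selects the fixed arcs along a path, and the number of selected arcs is compared with the other demand. For Theorem 2 we also borrow their simulation of unit capacities by fixed arcs. We do not need the restricted satisfiability problem, the variable and clause gadgets, the surplus flow, the merging step or the two extra units.

Bein, Brucker and Tamir (1985) solve the minimum cost flow problem on SP digraphs greedily, and the algorithm of BKS builds on theirs. We use a two-commodity formulation instead. Majthoub Almoghrabi, Skutella and Warode (2026) prove integrality results for the total arc flows of multiflows in SP digraphs, whereas we have to control each commodity. As we recall it, two-commodity integrality on SP networks (our Lemma 3) goes back to the work of Truemper and Soun (1979) on unimodular multicommodity networks. Lemma 2 is a form of a standard property of SP networks; compare Milchtaich (2006). We claim no novelty for the lemmas of Section 5, but prove them in full.

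## 3. Definition & Notation

Let $G=(V,A)$ be a digraph whose arcs are partitioned into *fixed arcs* $A^{\mathrm{fix}}$ and *free arcs* $A^{\mathrm{free}}$. Let $u,c\colon A\to\mathbb Z_{\ge0}$ be capacities and costs. Each scenario $\lambda$ of a finite set $\Lambda$ has balances $b^\lambda\colon V\to\mathbb Z$ that sum to zero.

**Definition 1 (RobMCF≡).** A *robust flow* is a tuple $\boldsymbol f=(f^\lambda)_{\lambda\in\Lambda}$ of functions $f^\lambda\colon A\to\mathbb Z$ such that

- $0\le f^\lambda\le u$,
- the net outflow of $f^\lambda$ at each vertex $v$ is $b^\lambda(v)$, and
- on each fixed arc all $f^\lambda$ take the same value, called its *load*.

The RobMCF≡ problem is to minimize $c(\boldsymbol f)=\max_\lambda c(f^\lambda)$, where $c(f^\lambda)=\sum_a c(a)f^\lambda(a)$. Its decision version asks whether some robust flow has cost at most a given bound.

An instance has a *unique source* $s$ and a *unique sink* $t$ if every scenario asks for an $(s,t)$-flow. The required value $d^\lambda$ is the *demand* of scenario $\lambda$.

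We write $[n]=\{1,\dots,n\}$. Paths are directed, and we identify a path with the unit flow along it. By flow decomposition, an integral $(s,t)$-flow of value $d$ in an acyclic digraph is a sum of $d$ paths from $s$ to $t$.

## 4. Complexity for Acyclic Digraphs

In this section, we prove the main theorem. We reduce from the following problem, which is NP-complete (Karp, 1972).

**Definition 2 (3-Dimensional Matching).** Given a set $M\subseteq[n]^3$ of triples $m=(m_1,m_2,m_3)$, decide whether $M$ contains a *perfect matching*, that is, $n$ triples no two of which agree in any coordinate.

**Theorem 1.** *Deciding whether a robust flow exists is strongly NP-complete on acyclic digraphs, even for unit capacities and two scenarios with a unique source and a unique sink. The same holds for the decision version of the RobMCF≡ problem.*

*Proof.* Both problems are in NP, since a robust flow is a certificate.

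Given $M\subseteq[n]^3$, take vertices $s,t,x_1,\dots,x_n,y_1,\dots,y_n$ and two vertices $v_m,w_m$ for each $m\in M$. Let $G$ consist of the paths
$$p_m=s\;x_{m_1}\;v_m\;w_m\;y_{m_2}\;t\qquad(m\in M),$$
with shared arcs included only once, together with the arcs
$$(w_m,v_{m'})\qquad(m,m'\in M,\ m_3<m'_3).$$
The fixed arcs are $a_m=(v_m,w_m)$ for $m\in M$. Set $u\equiv1$, $c\equiv0$, $d^1=1$ and $d^2=n$, and take the cost bound $0$. The construction is polynomial, and no number exceeds $n$.

The digraph is acyclic: list $s$, the $x_i$, the pairs $v_m,w_m$ by nondecreasing $m_3$, the $y_j$, and $t$. By construction,

> $(\ast)$ a set $N\subseteq M$ indexes the fixed arcs of some $(s,t)$-path if and only if $N$ is nonempty and its triples have distinct third coordinates.

Suppose that $N$ is a perfect matching. Let $f^1$ be a path as in $(\ast)$. The $n$ paths $p_m$, $m\in N$, are arc-disjoint; let $f^2$ be their sum. Both flows use exactly the fixed arcs $a_m$ with $m\in N$, so $(f^1,f^2)$ is a robust flow.

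Conversely, let $(f^1,f^2)$ be a robust flow, and let $N$ be the set of triples whose fixed arc has load one. Flow $f^1$ is a single path. By $(\ast)$, the triples in $N$ have distinct third coordinates, so $|N|\le n$. Flow $f^2$ consists of $n$ arc-disjoint paths, each containing at least one fixed arc. Hence $|N|=n$, and each of these paths contains exactly one fixed arc. They are therefore the paths $p_m$, $m\in N$. As they share no arc $(s,x_i)$ or $(y_j,t)$, the triples in $N$ also have distinct first and distinct second coordinates. Thus $N$ is a perfect matching. ∎

This proves Theorem 2 of BKS. Their Theorem 1 is the variant with several sinks. To obtain it, add a vertex $t'$ and a free arc $(s,t')$ of capacity one, and require one more unit from $s$ to $t'$ in both scenarios.

The same count gives the later strengthening by Büsing, Koster and Schmitz (2024, Theorem 1 of the arXiv version).

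**Theorem 2.** *Theorem 1 also holds if the capacity constraints are dropped.*

*Proof.* Membership in NP persists, because no arc of an acyclic digraph carries more than the demand.

By adding two new elements to each coordinate, we may assume that $M$ consists of $(n,n,1)$, $(1,1,n)$ and triples from $\{2,\dots,n-1\}^3$. Every perfect matching then contains the two special triples. In the digraph above, split each $x_i$ and each $y_j$ into a fixed arc whose tail takes the entering arcs and whose head takes the leaving arcs. For $i<n$, add free arcs from the head of $x_i$ to the tail of $x_{i+1}$ and from the head of $y_i$ to the tail of $y_{i+1}$. The digraph remains acyclic.

Given a perfect matching $N$, define $f^2$ as before. Let $f^1$ traverse $x_1,\dots,x_n$, then the arcs $a_m$, $m\in N$, by increasing third coordinate, and then $y_1,\dots,y_n$. The two special triples provide the connections between these three parts. Both flows put one unit on the same $3n$ fixed arcs and none on the others.

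Conversely, in any robust flow $f^1$ is a path. So all loads are at most one, the loaded triples have distinct third coordinates, and the total load is at most $3n$. Each of the $n$ paths of $f^2$ contains some $x_i$, some $a_m$ and some $y_j$. Hence each has exactly three fixed arcs and is of the form $p_m$. No two of them share a fixed arc, so their triples form a perfect matching. ∎

## 5. RobMCF≡ Problem on Series-Parallel Digraphs

In this section, we consider SP digraphs with a unique source and a unique sink. Section 5.1 explains why a new algorithm is needed, and Section 5.2 provides one.

**Definition 3.** A single arc $(o,q)$ is an *SP digraph* with *origin* $o$ and *target* $q$. Two disjoint SP digraphs $G_1,G_2$, the *parts*, yield a new one in two ways. The *series composition* identifies the target of $G_1$ with the origin of $G_2$ and keeps the other two terminals. The *parallel composition* identifies the two origins and the two targets.

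An SP digraph is acyclic, no arc enters its origin, and no arc leaves its target. A sequence of compositions that builds it can be found in linear time (Valdes, Tarjan and Lawler, 1982). We fix such a sequence and call the digraphs occurring in it, including the single arcs and $G$ itself, the *pieces* of $G$.

### 5.1. A Counterexample to the Greedy Algorithm

For demands $d^1\le d^2$, Algorithm 1 of BKS computes a cheapest flow $f'$ of value $d^2-d^1$ on the free arcs. It then computes a cheapest flow $f''$ of value $d^1$ within the capacities $u-f'$ and returns $(f'',f'+f'')$.

**Example 1.** Let $u\equiv1$ and $(d^1,d^2)=(1,2)$ on the following SP digraph.

| arc | $a_1=(s,v)$ | $a_2=(v,t)$ | $a_3=(v,t)$ | $a_4=(s,t)$ |
|---|---|---|---|---|
| type | free | free | fixed | free |
| cost | 0 | 1 | 0 | 2 |

The algorithm chooses $f'=a_1a_2$. This saturates $a_1$, so $f''=a_4$, and the result costs $3$. However, $f^1=a_1a_3$ and $f^2=a_1a_3+a_4$ form a robust flow of cost $2$.

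The error lies in Lemma 11 of BKS, by which some optimal $f^2$ would use the shortest free path $a_1a_2$. Every flow of value two uses $a_4$, so such an $f^2$ costs $3$.

### 5.2. A Polynomial Time Algorithm

We first make the source and the sink the terminals of the digraph. Let $G[s,t]$ denote the union of all $(s,t)$-paths of $G$.

**Lemma 1.** *If $G$ is an SP digraph and $t\ne s$ is reachable from $s$, then $G[s,t]$ is an SP digraph with origin $s$ and target $t$.*

*Proof.* We use induction. The claim is clear for a single arc, and the induction hypothesis applies if all $(s,t)$-paths lie in the same part. Suppose that they do not. If $G$ is a series composition at a vertex $w$, then $G[s,t]$ is the series composition of $G_1[s,w]$ and $G_2[w,t]$. If $G$ is a parallel composition, no path changes parts, so both parts contain $s$ and $t$. Then $G[s,t]$ is the parallel composition of $G_1[s,t]$ and $G_2[s,t]$. ∎

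Call a real- or vector-valued function $g$ on the arcs of an SP digraph $H$ *conservative* if inflow equals outflow at all vertices other than the origin and the target. Negative entries are allowed. Its *value* $g(H)$ is its sum over the arcs leaving the origin, which equals its sum over the arcs entering the target. The restrictions of $g$ to the parts $H_1,H_2$ are conservative, and
$$g(H)=g(H_1)=g(H_2)\ \text{ (series)},\qquad g(H)=g(H_1)+g(H_2)\ \text{ (parallel)}.\tag{1}$$

The next lemma extracts a flow from the difference of two flows. We write $r^+=\max\{r,0\}$.

**Lemma 2.** *Let $g\colon A\to\mathbb Z$ be conservative on an SP digraph $G$, and let $\ell$ be an integer with $0\le \ell\le g(G)^+$. An integral conservative function $h$ of value $\ell$ with $0\le h\le g^+$ exists and can be computed in polynomial time.*

*Proof.* On a single arc, take $h=\ell$. In a series composition, recurse on both parts with the same $\ell$. In a parallel composition, (1) gives $\ell\le g(G_1)^++g(G_2)^+$, so we can recurse with $\ell_1=\min\{\ell,g(G_1)^+\}$ and $\ell_2=\ell-\ell_1$. ∎

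Number the scenarios so that $d^1\le\dots\le d^k$. We look for a flow $x$ that all scenarios share and a flow $h$ that carries the additional demand on free arcs. Let $P$ be the polytope of all pairs of conservative functions $x,h\colon A\to\mathbb R$ with
$$x(G)=d^1,\quad h(G)=d^k-d^1,\quad x\ge0,\quad h\ge0,\quad x+h\le u,\quad h=0\text{ on }A^{\mathrm{fix}}.$$

**Lemma 3.** *If $G$ is an SP digraph, every vertex of $P$ is integral.*

*Proof.* Let $E=\{\alpha\in\mathbb R^3:\alpha_1+\alpha_2+\alpha_3=0\}$. For $\alpha\in E$, the directions that preserve its integral coordinates form the subspace
$$L(\alpha)=\{\gamma\in E:\ \gamma_i=0\text{ whenever }\alpha_i\in\mathbb Z\}.$$
No point of $E$ has exactly one fractional coordinate. So $L(\alpha)=\{0\}$ if $\alpha$ is integral, and otherwise $L(\alpha)$ is the plane $E$ or a line $\{\gamma\in E:\gamma_i=0\}$. We have
$$L(\alpha+\beta)\subseteq L(\alpha)+L(\beta).\tag{2}$$
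Indeed, equality holds if $\alpha$ or $\beta$ is integral. If $L(\alpha)$ and $L(\beta)$ are the same line $\{\gamma_i=0\}$, then $\alpha_i+\beta_i\in\mathbb Z$, and (2) follows. In all other cases the right-hand side is $E$.

Let $(x,h)\in P$, and consider the conservative function $z=(x,h,-x-h)\colon A\to E$. Call a conservative function $\varphi$ on a piece *admissible* if $\varphi(a)\in L(z(a))$ for all arcs $a$ of that piece.

*Claim: for every piece $H$, each $\gamma\in L(z(H))$ is the value of an admissible function on $H$.*

This is trivial for a single arc and follows inductively from (1). In a series composition, use $\gamma$ on both parts. In a parallel composition, split $\gamma$ between the parts by (2).

Now suppose that $(x,h)$ is not integral. Choose a minimal piece $H$ such that $z(H)$ is integral but $z(a)$ is not integral for some arc $a$ of $H$. Such a piece exists, as $G$ qualifies. It is not a single arc, and by (1) and minimality it is not a series composition. So it is a parallel composition of pieces $H_1,H_2$. Since $z(H_1)+z(H_2)$ is integral, $L(z(H_1))=L(z(H_2))$. This space contains some $\gamma\ne0$, for otherwise both values would be integral and one of the parts would qualify.

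Take admissible functions of value $\gamma$ on $H_1$ and of value $-\gamma$ on $H_2$, and extend them by zero to $G$. The result is a nonzero $E$-valued circulation $\varphi=(\varphi_1,\varphi_2,\varphi_3)$. Each constraint of $P$ on a single arc $a$ compares one coordinate of $z(a)$ with an integer, and $\varphi$ changes only fractional coordinates. Hence the two distinct points $(x,h)\pm\varepsilon(\varphi_1,\varphi_2)$ lie in $P$ for small $\varepsilon>0$. Thus $(x,h)$ is not a vertex. ∎

These lemmas lead to the following algorithm. We assume that $t$ is reachable from $s$, since otherwise only the zero flow exists.

**Algorithm 1.**

*Input:* an instance on an SP digraph with unique source $s$, unique sink $t$ and demands $d^1\le\dots\le d^k$.

*Output:* an optimal robust flow, if a robust flow exists.

*Method:*

1. Replace $G$ by $G[s,t]$.
2. If $P$ is empty, report infeasibility. Otherwise compute a vertex $(x,h)$ of $P$ that minimizes $c(x+h)$.
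3. For each $\lambda$, apply Lemma 2 to $h$ to obtain an integral flow $h^\lambda\le h$ of value $d^\lambda-d^1$.
4. Return $(x+h^1,\dots,x+h^k)$.

**Theorem 3.** *Algorithm 1 solves the RobMCF≡ problem on SP digraphs with a unique source and a unique sink in polynomial time, for any number of scenarios.*

*Proof.* Step 1 deletes only arcs that no $(s,t)$-flow uses. By Lemma 1, it leaves an SP digraph with origin $s$ and target $t$. For a polytope given by rational inequalities, one can decide emptiness and find a vertex minimizing a linear function in polynomial time (Khachiyan's theorem; see Schrijver, 1986). So all steps are polynomial.

By Lemma 3, $x$ and $h$ are integral. Each $x+h^\lambda$ is therefore an integral flow of value $d^\lambda$. It equals $x$ on the fixed arcs and satisfies $x+h^\lambda\le x+h\le u$. As $c\ge0$, the output is a robust flow of cost at most $c(x+h)$.

Now let $\boldsymbol f$ be any robust flow. Lemma 2, applied to $f^k-f^1$, gives a flow $h'$ of value $d^k-d^1$ with
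$$0\le h'\le(f^k-f^1)^+\le f^k.$$
It vanishes on the fixed arcs, where $f^k=f^1$. Hence $(f^k-h',h')\in P$. So $P$ is nonempty whenever the instance is feasible, and
$$c(x+h)\le c(f^k)\le c(\boldsymbol f).$$
Thus the output is optimal. ∎

## 6. Conclusion

We derived the strong NP-completeness of the RobMCF≡ problem from one observation: in our network, a set of fixed arcs that is used both by a single path and by $n$ arc-disjoint paths is a perfect three-dimensional matching. The argument keeps all restrictions of the original theorem and extends to uncapacitated networks. For SP digraphs with a unique source and a unique sink, we showed that the greedy algorithm of BKS can fail and established polynomial solvability through an integral linear program.

A natural next step is to replace this linear program by a fast combinatorial algorithm.
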